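\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newcommand{\mc}{\mathcal}
\newcommand{\head}[1]{\medskip\noindent{\scriptsize$\blacksquare$}~\textbf{#1}}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{\bf Adaptive Memory without Tables: Square-Root Policy Tracking\\ under Sparse Changes for General Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study policy tracking in a discounted MDP that changes between deployments of $H$ observations. Each change may have any magnitude, but it affects a set of state--action pairs of sampling probability at most $\epsilon$. For finite MDPs, keeping a separate history for every pair is known to give a long-run policy loss of order $\sqrt{\epsilon/H}$. With function approximation, a pair may never be seen twice, and general drift bounds give only the cube root of $\epsilon/H$. We prove that the square-root rate holds for \emph{every} Bellman-complete function class, on any state space and under arbitrary bounded noise. For a class of log-covering number $D$ and data with coverage constant $C$, our model-free algorithm has long-run loss $\widetilde{\mc O}\big(C(1-\gamma)^{-2}\sqrt{D\epsilon/H}\big)$, plus the approximation error. It selects one history for each \emph{error magnitude}, and it needs neither the change times nor $\epsilon$. The dependence on $C$, $D$, $\epsilon$, and $H$ is optimal up to logarithms. We also show that the data must supply the coverage: in MDPs of constant coverability, a learner that collects its own trajectories can be forced back to the cube-root rate, even when exploration is free.
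\end{abstract}

\section{Introduction}

When one corridor of a warehouse is closed, almost everything a robot has observed remains valid, although its best route may change everywhere. A good learner should keep the valid observations and discard the others. Maity, Modak, and Toso~\cite{maity} quantify this benefit for finite MDPs. They test the history of each reward entry and transition row separately, and obtain a long-run policy loss of $\widetilde{\mc O}(\sqrt{\epsilon/H})$ when an $\epsilon$ fraction of the entries changes every $H$ observations.

That method relies on a table, in which stale data for one entry cannot contaminate another. Large problems have no such separation. The learner must generalize across states, the changed region is unknown, and one noisy observation does not reveal whether it is stale. The standard remedy is to fit a class of complexity $D$ to the last $\tau$ observations. This gives an error bound of order $\sqrt{D/\tau}+\tau\epsilon/H$, which is $(D\epsilon/H)^{1/3}$ for the best $\tau$. We therefore ask: \emph{Does the square-root rate come from the table, or from the sparsity of the changes alone?} We show that it comes from sparsity alone, provided that the data have coverage.

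\medskip
\noindent\textbf{Related Work.}
In nonstationary reinforcement learning (RL), bounds for general function classes are expressed through the number of switches or through variation in the worst case over states~\cite{wei,feng}. They concern regret with exploration, and they are vacuous if some pair changes by a constant in every round. Local forgetting has been studied empirically in deep RL~\cite{rahimi}. The closest theory, apart from~\cite{maity}, concerns classifiers of VC dimension $D$ whose target changes on probability mass $\epsilon$ per step. Without noise, the error is $\widetilde{\mc O}(\sqrt{D\epsilon})$~\cite{helmbold,long,hanneke}. With Massart noise of rate $\eta$, the excess error is $\widetilde{\mc O}(\sqrt{D\epsilon/(1-2\eta)})$~\cite{ma}, which degrades as the noise margin vanishes. For general drifting distributions, the rate is $(D\epsilon)^{1/3}$~\cite{barve,long,mohri}, and the best window can be selected adaptively~\cite{mazzetto}. Bellman targets are real-valued and have no noise margin. Square-root bounds are also known in online convex optimization when the comparator moves slowly~\cite{zhang}, but a local change in an MDP can alter the optimal policy and its values at every state.

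Our construction uses several established ideas: defensive forecasting~\cite{vovk}, sign tests for $L_1$ estimation~\cite{devroye}, chaining over differences of predictors~\cite{gaillard}, treating a drifting sequence as one hypothesis~\cite{bartlett}, and selection by nested tests~\cite{lepski}. The new step is a chaining bound along time. It shows that the number of forecast errors of size $\lambda$ caused by sparse changes does not grow as $\lambda$ decreases. Our contributions are the following.

\smallskip
\noindent$\bullet$ \textbf{History selection by error magnitude.}
We give an algorithm that denoises the Bellman targets online. It then checks large residuals on short histories and small residuals on long ones (Section~\ref{sec:alg}).

\smallskip
\noindent$\bullet$ \textbf{Square-root tracking for every class.}
We prove a high-probability bound at every observation time (Theorem~\ref{thm:main}), and a long-run bound that retains $\mc O(1/\epsilon)$ deployments (Theorem~\ref{thm:persist}). No convexity, margin, or eluder-dimension condition is used. To our knowledge, the rate is new even for regression with a drifting target.

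\smallskip
\noindent$\bullet$ \textbf{Optimality and the role of coverage.}
We prove a lower bound that matches up to logarithms for a fixed discount factor (Theorem~\ref{thm:lower}). We also show that exploration cannot replace coverage (Theorem~\ref{thm:explore}).

\section{Background and Problem Formulation}

Let $\mc S$ be a measurable state space, $\mc A$ a finite action space, and $\mc X:=\mc S\times\mc A$. Fix $\gamma\in[0,1)$ and an initial distribution $\rho$. Rewards lie in $[0,1]$, and all given sets and functions are measurable. We write $\mu[f]:=\int f\,d\mu$, and $\lesssim$ hides only absolute constants.

\head{MDPs and Deployment Structure.}
At time $t=1,2,\ldots$, the environment is $\mc M_t=(\mc S,\mc A,\mc P_t,R_t,\gamma)$. This sequence is fixed in advance and unknown. For $t\ge2$, the changed set is
\[
\mc C_t:=\{x\in\mc X: R_t(x)\ne R_{t-1}(x)\ \text{or}\ \mc P_t(\cdot\mid x)\ne\mc P_{t-1}(\cdot\mid x)\}.
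\]
Deployment $k\ge0$ consists of the times $kH+h+1$ with $0\le h<H$. Let $\mc V$ be the set of distributions on $\mc X$ from which data may be drawn. It may be a single distribution, and the learner need not know it.

\begin{assumption}\textbf{(Sparse Changes)}\label{as:sparse}
The set $\mc C_t$ is empty unless $t$ starts a deployment, and $\nu(\mc C_t)\le\epsilon$ for all $t\ge2$ and $\nu\in\mc V$.
\end{assumption}

\head{Observation Model.}
At time $t$, the learner outputs a stationary policy $\pi_t$ and then receives a tuple $(x_t,r_t,s_t')$.

\begin{assumption}\textbf{(Observation Tuples)}\label{as:data}
Given the past, $x_t$ has a distribution $\nu_t\in\mc V$, which may depend on the past. Given the past and $x_t$, the reward $r_t$ has mean $R_t(x_t)$, and $s_t'$ has distribution $\mc P_t(\cdot\mid x_t)$.
\end{assumption}

\subsection{Policy Values and Function Classes}
Let $J_t(\pi)$ be the discounted return of $\pi$ from $\rho$ in $\mc M_t$, and let $d_t^\pi$ be its normalized discounted occupancy on $\mc X$. Thus $J_t(\pi)=d_t^\pi[R_t]/(1-\gamma)$. As in~\cite{maity}, we measure performance by
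\[
\ell_t(\pi):=\sup_{\pi'}J_t(\pi')-J_t(\pi),\qquad
\mc R_{K,H}:=\frac1{KH}\sum_{t=1}^{KH}\mathbb E[\ell_t(\pi_t)].
\]
For $f:\mc X\to[0,1]$, put $V_f(s):=\max_af(s,a)$ and define the normalized Bellman operator
\[
(\mc T_tf)(x):=(1-\gamma)R_t(x)+\gamma\int V_f(s')\,\mc P_t(ds'\mid x)\in[0,1].
\]
It is a $\gamma$-contraction in the supremum norm. Denote its fixed point by $q_t^*$. We use two standard conditions of batch RL~\cite{chen,xiejiang}.

\begin{assumption}\textbf{(Coverage)}\label{as:cover}
There is $C\ge1$ such that $d_t^\pi\le C\nu$, as measures, for every $t$, every stationary $\pi$, and every $\nu\in\mc V$.
\end{assumption}

\begin{assumption}\textbf{(Approximate Completeness)}\label{as:class}
The learner has finite classes $\mc F,\mc G$ of functions $\mc X\to[0,1]$. For some $\zeta\ge0$, every $q_t^*$ is within $\zeta$ of $\mc F$, and every $\mc T_tf$ with $f\in\mc F$ is within $\zeta$ of $\mc G$, in the supremum norm.
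\end{assumption}

Write $D:=\log(|\mc F||\mc G|)$. If an infinite class contains every $q_t^*$ and is closed under every $\mc T_t$, we take $\mc F=\mc G$ to be a $\zeta$-net of it. If the MDPs belong to a known finite set $\mathfrak M$, we take $\mc F$ to be their fixed points and $\mc G$ the images of $\mc F$ under their operators. Then $\zeta=0$ and $D\le3\log|\mathfrak M|$.

\subsection{The Rate of Change}
Our main theorem does not need Assumption~\ref{as:sparse}. It adapts to the following quantities. For a resolution $\lambda\in(0,1]$, set $\epsilon_1(\lambda):=1$ and
\begin{equation}\label{eq:rate}
\epsilon_t(\lambda):=\sup_{\nu\in\mc V,\,f\in\mc F}\nu\Big[\min\Big\{1,\frac{|\mc T_tf-\mc T_{t-1}f|}{\lambda}\Big\}\Big]\quad(t\ge2),\qquad
\bar\epsilon_n(\lambda):=\max_{1\le\tau\le n}\frac1\tau\sum_{t=n-\tau+1}^{n}\epsilon_t(\lambda).
\end{equation}
Both are nonincreasing in $\lambda$, and $\bar\epsilon_n(\lambda)\ge1/n$. Since $\mc T_tf=\mc T_{t-1}f$ outside $\mc C_t$, we have $\epsilon_t(\lambda)\le\sup_{\nu}\nu(\mc C_t)$ for all $t\ge2$ and all $\lambda$. Hence $\mc T_tf$ changes sparsely for each fixed $f$, even though $q_t^*$ need not.

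\medskip
\noindent\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
\begin{problem}
Under Assumptions~\ref{as:sparse}--\ref{as:class}, determine how the smallest achievable $\mc R_{K,H}$ depends on $C$, $D$, $\epsilon$, and $H$, with no further structure on $\mc S$, $\mc F$, or $\mc G$.
\end{problem}
\end{minipage}}

\section{Our Proposed Algorithm}\label{sec:alg}

For each candidate $f$, the algorithm replaces the noisy Bellman targets by online forecasts. It then selects the candidate that agrees with its own forecasts over the longest histories. Fix a power of two $m\ge2$, which bounds the length of the run, and a confidence level $\alpha\in(0,1)$. Define
\[
\mc E:=\{1,\tfrac12,\ldots,\tfrac1m\},\qquad \Lambda:=2+\log_2m,\qquad
\phi_\lambda(z):=\max\{-1,\min\{1,z/\lambda\}\}.
\]

\head{Denoising the Bellman Targets.}
The forecasts are chosen so that a finite set $\mc B$ of bettors makes no total profit from their errors. Bettor $b$ has a rate $\eta_b\le1/4$, and places the bet $\psi_b(x,v)\in[-2,2]$ when the forecast at $x$ is $v$. There are two kinds.
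\begin{itemize}
\item A \emph{single bettor} $(\lambda,g)\in\mc E\times\mc G$ has $\eta_b=\lambda/4$ and $\psi_b(x,v)=\phi_\lambda(g(x)-v)$.
\item A \emph{pair bettor} $(\lambda,\eta,\xi,g,g')$, with $\lambda,4\eta,\xi\in\mc E$ and $g,g'\in\mc G$, has $\eta_b=\eta$ and
\[
\psi_b(x,v)=\big[\phi_\lambda(g(x)-v)-\phi_\lambda(g'(x)-v)\big]\,\mathbf 1\{|g(x)-g'(x)|>\xi\}.
\]
\end{itemize}
A pair bettor is active only where $g$ and $g'$ differ, so it can afford a high rate when that set is small. Since $|\mc B|\le2\Lambda^3|\mc G|^2$, we have
\begin{equation}\label{eq:L}
L:=\log\frac{3|\mc F||\mc B|^2m^3}{\alpha}\lesssim D+\log\frac m\alpha .
\end{equation}

For $f\in\mc F$, the target at time $t$ is $y_t^f:=(1-\gamma)r_t+\gamma V_f(s_t')\in[0,1]$. The capitals start at $c_0^f(b)=0$. At time $t$, define the total bet and the forecast by
\begin{equation}\label{eq:forecast}
\Psi_t^f(x,v):=\sum_{b\in\mc B}\big(c_{t-1}^f(b)+1\big)\eta_b\psi_b(x,v),\qquad
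\widehat y_t^f(x):=\min\{v\in[0,1]:\Psi_t^f(x,v)\le0\},
\end{equation}
with $\widehat y_t^f(x):=1$ if the set is empty. The minimum exists and is measurable because $\Psi_t^f$ is continuous in $v$. The function $\widehat y_t^f$ depends only on tuples before time $t$. The capitals follow a Shiryaev--Roberts recursion~\cite{roberts}:
\begin{equation}\label{eq:capital}
c_t^f(b):=\big(c_{t-1}^f(b)+1\big)\big(1+z_t^f(b)\big),\qquad
z_t^f(b):=\eta_b\,\psi_b\big(x_t,\widehat y_t^f(x_t)\big)\big(y_t^f-\widehat y_t^f(x_t)\big).
\end{equation}

\head{Adaptive History Selection.}
A \emph{test} at time $n$ is a pair $(\lambda,\tau)$, where $\lambda\in\mc E$ and $\tau\in\{1,2,4,\ldots\}$ satisfies $\tau\le n-1$. It counts recent disagreements:
\begin{equation}\label{eq:count}
A_n(f,\lambda,\tau):=\sum_{t=n-\tau}^{n-1}\mathbf 1\big\{|f(x_t)-\widehat y_t^f(x_t)|\ge3\lambda\big\}.
\end{equation}
The candidate $f$ \emph{passes} if $A_n(f,\lambda,\tau)\le40\Lambda L/\lambda^2$. With $\min\varnothing:=\infty$, its memory score is
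\begin{equation}\label{eq:score}
\mathrm{mem}_n(f):=\min\{\lambda\tau: f\text{ fails the test }(\lambda,\tau)\}.
\end{equation}
Thus, for a given score, halving the tolerance doubles the history on which the candidate must pass.

\head{Computing the Policy.}
The learner selects $f_n\in\arg\max_{f\in\mc F}\mathrm{mem}_n(f)$ and outputs its greedy policy, breaking ties in a fixed order. Algorithm~\ref{alg} does not use $\epsilon$, $H$, $C$, $\zeta$, or $\mc V$. It enumerates $\mc F$ and $\mc B$, so our guarantees are statistical and we do not claim computational efficiency.

\begin{algorithm}[h]
\caption{History Selection by Error Magnitude}\label{alg}
\begin{algorithmic}[1]
\Require Classes $\mc F,\mc G$; discount factor $\gamma$; run length $m$; confidence level $\alpha$.
\State Compute $L$ from \eqref{eq:L} and set all capitals to zero.
\For{$n=1,\ldots,m$}
\State Select $f_n$ maximizing \eqref{eq:score} and output its greedy policy $\pi_n$.
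\State Receive $(x_n,r_n,s_n')$.
\State For each $f\in\mc F$, record $\widehat y_n^f(x_n)$ from \eqref{eq:forecast} and update the capitals by \eqref{eq:capital}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}

Theorem~\ref{thm:main} bounds the loss at every time for an arbitrary sequence of changes, and Corollary~\ref{cor:avg} bounds its average. Theorem~\ref{thm:persist} treats sparse changes between deployments. Theorems~\ref{thm:lower} and~\ref{thm:explore} give the lower bounds.

\begin{theorem}\textbf{(Policy loss at every time)}\label{thm:main}
Suppose Assumptions~\ref{as:data}--\ref{as:class} hold, and define
\[
\delta_n:=\Lambda\zeta+\inf_{0<\lambda\le1}\Big\{\lambda+\sqrt{L\,\bar\epsilon_n(\lambda)}\Big\}.
\]
With probability at least $1-\alpha$, Algorithm~\ref{alg} satisfies, for all $n\le m$,
\begin{equation}\label{eq:main}
\sup_\pi d_n^\pi\big[|f_n-\mc T_nf_n|\big]\lesssim C\Lambda^2\delta_n,
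\qquad
\ell_n(\pi_n)\lesssim\frac{C\Lambda^2}{(1-\gamma)^2}\,\delta_n .
\end{equation}
\end{theorem}

\begin{corollary}\textbf{(Average policy loss)}\label{cor:avg}
Let $\Gamma_T(\lambda):=\sum_{t=1}^T\epsilon_t(\lambda)$. On the event of Theorem~\ref{thm:main}, for all $T\le m$ and $\lambda\in(0,1]$,
\[
\frac1T\sum_{n=1}^T\ell_n(\pi_n)\lesssim\frac{C\Lambda^2}{(1-\gamma)^2}\bigg[\Lambda\zeta+\lambda+\sqrt{\frac{L\,\Gamma_T(\lambda)}{T}}\bigg].
\]
\end{corollary}

\noindent\textbf{Discussion of Theorem~\ref{thm:main}.}
Letting $\lambda\to0$ in Corollary~\ref{cor:avg} gives the form of a switching bound, with the number of switches replaced by their total probability mass. The model may change at every step. With $\gamma=0$, one action, and $\mc V=\{\rho\}$, the first bound in \eqref{eq:main} concerns regression. A target in a finite class that changes on mass $\epsilon$ per step is tracked with $L_1$ error $\widetilde{\mc O}(\sqrt{D(\epsilon+1/n)})$ under arbitrary bounded noise. For large $n$, this is the rate known for noiseless classification.

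Exact sparsity is not needed. Suppose only that $\nu[|\mc T_tf-\mc T_{t-1}f|^\beta]\le\epsilon$ at each deployment boundary, for all $\nu$ and $f$ and some $\beta\in(0,1]$. Then $\epsilon_t(\lambda)\le\epsilon\lambda^{-\beta}$ there. Optimizing $\lambda$ shows that the changes contribute $\widetilde{\mc O}((D\epsilon/H)^{1/(2+\beta)})$. One algorithm therefore attains the cube-root rate for bounded variation, the square-root rate for sparse changes, and all the rates between them.

\begin{theorem}\textbf{(Persistent tracking)}\label{thm:persist}
Suppose Assumptions~\ref{as:sparse}--\ref{as:class} hold with $0<\epsilon\le1$. Let $m$ be the smallest power of two with $m\ge2H/\epsilon$, and let $\alpha=1/m$. At each time $n$, run Algorithm~\ref{alg} on the latest $\min\{n,m\}-1$ tuples and output its next policy. This learner retains at most $4H/\epsilon$ tuples, and for every $K\ge1$,
\begin{equation}\label{eq:persist}
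\mc R_{K,H}\lesssim\frac{C\Lambda^2}{(1-\gamma)^2}\bigg[\Lambda\zeta+\sqrt{\frac{L\,(\epsilon+K^{-1})}{H}}\bigg].
\end{equation}
Here $\Lambda\lesssim\log(2H/\epsilon)$ and $L\lesssim D+\log(2H/\epsilon)$ do not depend on $K$.
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:persist}.}
For fixed $C$ and $\gamma$, the long-run bound is the usual covering-number guarantee for an \emph{unchanging} MDP with $H/\epsilon$ samples. This holds although the whole model may be replaced while those samples are collected. The rate is $\widetilde{\mc O}(\sqrt{p\epsilon/H})$ for complete classes with log-covering number $\mc O(p\log(1/\zeta))$. It is $\widetilde{\mc O}((\epsilon/H)^{1/(2+p)})$ when the log-covering number is $\mc O(\zeta^{-p})$. The value of $H/\epsilon$ serves only to cap the memory; without it, Corollary~\ref{cor:avg} gives the same rate with logarithms of the run length.

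For comparison, consider the setting of~\cite{maity} with $d=|\mc S||\mc A|$ uniformly sampled pairs, occupancies at most $\kappa/d$, and a fraction $\vartheta$ of changed rows. For fixed $\gamma$, their bound is $\widetilde{\mc O}(\sqrt{\kappa|\mc S|d\vartheta/H})$, while \eqref{eq:persist} gives $\widetilde{\mc O}(\kappa\sqrt{d\vartheta/H})$. Up to logarithms, ours is smaller when $\kappa<|\mc S|$ and is larger by at most $\sqrt{|\mc A|}$ otherwise.

\begin{theorem}\textbf{(Matching lower bound)}\label{thm:lower}
Let $\gamma\in[0,1)$, $C\ge2$, $0<\epsilon\le1/C$, and let $N,H,K\ge1$ be integers. There is a family of sequences satisfying Assumptions~\ref{as:sparse}--\ref{as:class}, with one sampling distribution, $\zeta=0$, and $D\lesssim N+\log(1/\epsilon)$, such that every learner has, on some sequence in the family,
\[
\mc R_{K,H}\ge\frac1{46(1-\gamma)}\min\Big\{1,\ C\sqrt{N\epsilon/H}\Big\}.
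\]
\end{theorem}

The smallest $C$ for which \emph{some} distribution satisfies Assumption~\ref{as:cover} is called the coverability. In an unchanging MDP with a complete class, bounded coverability suffices for square-root rates by exploration, without access to that distribution~\cite{xiecover}. Our last result shows that this fails under sparse changes. An \emph{exploring learner} receives no tuples. Instead, at each time it executes any policy from $\rho$ and observes the entire trajectory. It is charged only for the policy $\pi_t$ that it outputs.

\begin{theorem}\textbf{(Exploration does not replace coverage)}\label{thm:explore}
Let $p\ge2$ be an integer, $\gamma=1-1/(2p)$, $\epsilon=2^{-p}$, and $H=4^{p-1}$. There are a set $\mathfrak M$ of $2^p$ finite MDPs and a distribution $\nu^*$ with the following properties.
\begin{itemize}
\item Every sequence of deployments from $\mathfrak M$ satisfies Assumptions~\ref{as:sparse} and~\ref{as:cover} with $\mc V=\{\nu^*\}$ and $C=5$. Each changed set also has occupancy at most $\epsilon$ under every policy.
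\item With tuples from $\nu^*$, the learner of Theorem~\ref{thm:persist} has $\mc R_{K,H}\lesssim p^{9/2}\sqrt{\epsilon/H}$ for all $K\ge1/\epsilon$.
\item For every $K$, every exploring learner has $\mc R_{K,H}\ge\frac12(\epsilon/H)^{1/3}$ on some such sequence.
\end{itemize}
\end{theorem}

\noindent\textbf{Discussion of Theorems~\ref{thm:lower} and~\ref{thm:explore}.}
When $K\ge1/\epsilon$, Theorem~\ref{thm:lower} matches \eqref{eq:persist} up to logarithms and one factor of $1/(1-\gamma)$. In particular, the linear dependence on $C$ is necessary for general classes. In Theorem~\ref{thm:explore}, $p$ is logarithmic in $H/\epsilon$, so the separation is polynomial.

\section{Proof of Main Results}

Lemma~\ref{lem:conc} contains the probabilistic part of the upper bound. Lemma~\ref{lem:chain} bounds the forecast errors by chaining along time. Lemma~\ref{lem:select} turns this into a bound on the Bellman residual of $f_n$, and Lemma~\ref{lem:policy} converts the residual into policy loss.

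\subsection{Concentration of Bets and Disagreement Counts}
For fixed $f$, we drop the superscript $f$ and write
\[
u_t:=\mc T_tf,\qquad e_t:=u_t-\widehat y_t,\qquad \psi_{b,t}(x):=\psi_b(x,\widehat y_t(x)).
\]
Note that $|e_t|\le1$. Let $\bar A_n(f,\lambda,\tau):=\sum_{t=n-\tau}^{n-1}\nu_t(|f-\widehat y_t|\ge3\lambda)$.

\begin{lemma}\textbf{(Concentration)}\label{lem:conc}
There is an event $\Omega$ of probability at least $1-\alpha$ on which the following hold for every $f\in\mc F$. For every $b\in\mc B$ and every interval $I\subseteq\{1,\ldots,m\}$,
\begin{equation}\label{eq:bet}
\sum_{t\in I}\nu_t[\psi_{b,t}\,e_t]\le\frac L{\eta_b}+2\eta_b\sum_{t\in I}\nu_t[\psi_{b,t}^2].
\end{equation}
For every $n\le m$ and every test $(\lambda,\tau)$ at time $n$,
\begin{equation}\label{eq:chernoff}
A_n(f,\lambda,\tau)\le2\bar A_n(f,\lambda,\tau)+L,\qquad \bar A_n(f,\lambda,\tau)\le2A_n(f,\lambda,\tau)+2L.
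\end{equation}
\end{lemma}
\begin{proof}
Fix $f$ and put $v=\widehat y_t(x_t)$. By \eqref{eq:forecast} and continuity, one of three cases holds: $\Psi_t(x_t,v)=0$; or $v=0$ and $\Psi_t(x_t,v)\le0$; or $v=1$ and $\Psi_t(x_t,v)>0$. In each case $\Psi_t(x_t,v)(y_t-v)\le0$. Summing \eqref{eq:capital} over $b$ gives $\sum_bc_t(b)\le\sum_bc_{t-1}(b)+|\mc B|$. Since $|z_t(b)|\le1/2$, all capitals are nonnegative. Unrolling \eqref{eq:capital} now gives
\begin{equation}\label{eq:product}
\prod_{t\in I}(1+z_t(b))\le c_{\max I}(b)\le|\mc B|m .
\end{equation}
Fix $b$ and $I$, write $z_t=z_t(b)$, and let $\mathbb E_t$ denote expectation given the past before tuple $t$. The product $\prod_{t\in I}(1+z_t)^{-1}/\mathbb E_t[(1+z_t)^{-1}]$ has mean one. By Markov's inequality and a union bound, with probability at least $1-\alpha/3$ it is at most $3|\mc F||\mc B|m^2/\alpha$ for all $f,b,I$. Multiplying by \eqref{eq:product} yields
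\[
-\sum_{t\in I}\log\mathbb E_t[(1+z_t)^{-1}]\le L .
\]
For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Together with $\log w\le w-1$, this gives $\sum_{t\in I}(\mathbb E_tz_t-2\mathbb E_tz_t^2)\le L$. By Assumption~\ref{as:data}, $\mathbb E_tz_t=\eta_b\nu_t[\psi_{b,t}e_t]$ and $\mathbb E_tz_t^2\le\eta_b^2\nu_t[\psi_{b,t}^2]$. This proves \eqref{eq:bet}.

A Bernoulli variable $X$ with mean $w$ satisfies $\mathbb Ee^X\le e^{2w}$ and $\mathbb Ee^{-X}\le e^{-w/2}$. Applying this conditionally to each term of \eqref{eq:count}, both $\exp(A_n-2\bar A_n)$ and $\exp(\bar A_n/2-A_n)$ have mean at most one. Each inequality in \eqref{eq:chernoff} therefore fails with probability at most $e^{-L}$. There are at most $|\mc F||\mc B|m^2$ choices of $(f,\lambda,n,\tau)$, so these failures have total probability at most $2\alpha/3$.
\end{proof}

\subsection{Chaining along Time}
For fixed $\lambda$ and an interval $I$, let $\Gamma(I):=\sum_{t\in I,\,t>\min I}\epsilon_t(\lambda)$. Put $\chi_{i,t}:=\min\{1,|u_i-u_t|/\lambda\}$. The triangle inequality and \eqref{eq:rate} give
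\begin{equation}\label{eq:drift}
\nu[\chi_{i,t}]\le\Gamma(I)\qquad\text{for all }i,t\in I\text{ and }\nu\in\mc V .
\end{equation}

\begin{lemma}\textbf{(Number of forecast errors)}\label{lem:chain}
Let $\lambda,\xi\in\mc E$ satisfy $4\zeta\le\xi\le\lambda/(4\Lambda)$. Let $W\subseteq\{1,\ldots,m\}$ be an interval whose length $\tau$ is a power of two. On $\Omega$, for every $f\in\mc F$,
\begin{equation}\label{eq:chain}
\sum_{t\in W}\nu_t(|e_t|\ge\lambda)\le\Lambda\Big(\frac{8L}{\lambda^2}+8\tau\,\Gamma(W)+\frac{\tau\xi}{\lambda}\Big).
\end{equation}
\end{lemma}
The middle term carries no factor $1/\lambda$, although a stale target can be wrong by a constant. This is the source of the square-root rate.

\begin{proof}
If $\tau<1/\lambda$, the claim is trivial. Assume $\tau\ge1/\lambda$ and define
\[
\theta_t:=\phi_\lambda(e_t),\qquad \Phi:=\sum_{t\in W}\nu_t[\theta_te_t],\qquad U:=\sum_{t\in W}\nu_t[|e_t|].
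\]
Pointwise, $\theta_te_t\ge\lambda\theta_t^2\ge\lambda\mathbf 1\{|e_t|\ge\lambda\}$ and $|e_t|\le\theta_te_t+\lambda/4$. Hence the left side of \eqref{eq:chain} is at most $\Phi/\lambda$, and
\begin{equation}\label{eq:U}
U\le\Phi+\lambda\tau/4 .
\end{equation}
Let $j_0:=\log_2(1/\lambda)\le\Lambda-2$. For $0\le j\le j_0$, divide $W$ into $2^j$ consecutive blocks of equal length. Let $[t]_j$ be the first time in the level-$j$ block that contains $t$. Choose $g_t\in\mc G$ with $\|g_t-u_t\|_\infty\le\zeta$, and put $\theta_t^{(j)}:=\phi_\lambda(g_{[t]_j}-\widehat y_t)$. Since $|\phi_\lambda(z)-\phi_\lambda(z')|\le\min\{2,|z-z'|/\lambda\}$,
\begin{equation}\label{eq:approx}
|\theta_t-\theta_t^{(j)}|\le\zeta/\lambda+2\chi_{[t]_j,t}.
\end{equation}
We bound $\Phi$ through the three parts of
\[
\theta_t=\theta_t^{(0)}+\sum_{j=1}^{j_0}\big(\theta_t^{(j)}-\theta_t^{(j-1)}\big)+\big(\theta_t-\theta_t^{(j_0)}\big).
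\]

\emph{Coarsest level.} On $W$, the function $\theta_t^{(0)}$ is the bet of the single bettor $(\lambda,g_{\min W})$. Also $(\theta_t^{(0)})^2\le\theta_t^2+2|\theta_t-\theta_t^{(0)}|$. By \eqref{eq:bet}, \eqref{eq:drift}, \eqref{eq:approx}, and $\lambda\theta_t^2\le\theta_te_t$,
\begin{equation}\label{eq:root}
\sum_{t\in W}\nu_t[\theta_t^{(0)}e_t]\le\frac{4L}\lambda+\frac\Phi2+\tau\zeta+2\lambda\tau\Gamma(W).
\end{equation}

\emph{Intermediate levels.} Fix $1\le j\le j_0$ and a block $I$ of level $j-1$. The difference $\theta_t^{(j)}-\theta_t^{(j-1)}$ vanishes on the first half of $I$. Let $I'$ be the second half, of length $\tau2^{-j}$, and put $i=\min I$ and $i'=\min I'$. Consider the pair bettor $b=(\lambda,2^j\lambda/4,\xi,g_{i'},g_i)$ at times $t\in I'$.

Where $|g_{i'}-g_i|\le\xi$, its bet is zero and $|\theta_t^{(j)}-\theta_t^{(j-1)}|\le\xi/\lambda$. Elsewhere its bet equals $\theta_t^{(j)}-\theta_t^{(j-1)}$, and $\xi\ge4\zeta$ implies $|g_{i'}-g_i|\le2|u_{i'}-u_i|$. Thus $|\psi_{b,t}|\le2\chi_{i,i'}$ everywhere, and $\nu_t[\psi_{b,t}^2]\le4\Gamma(I)$ by \eqref{eq:drift}. Now \eqref{eq:bet} gives
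\[
\sum_{t\in I'}\nu_t[\psi_{b,t}e_t]\le\frac{4L}{2^j\lambda}+2\lambda\tau\Gamma(I).
\]
There are $2^{j-1}$ disjoint blocks $I$, so
\begin{equation}\label{eq:link}
\sum_{t\in W}\nu_t\big[(\theta_t^{(j)}-\theta_t^{(j-1)})e_t\big]\le\frac{2L}\lambda+2\lambda\tau\Gamma(W)+\frac\xi\lambda U .
\end{equation}

\emph{Finest level.} The blocks of level $j_0$ have length $\lambda\tau$. By \eqref{eq:drift}, \eqref{eq:approx}, and $|e_t|\le1$,
\begin{equation}\label{eq:leaf}
\sum_{t\in W}\nu_t\big[(\theta_t-\theta_t^{(j_0)})e_t\big]\le2\lambda\tau\Gamma(W)+\frac\zeta\lambda U .
\end{equation}

Adding \eqref{eq:root}, \eqref{eq:leaf}, and \eqref{eq:link} for all $j$, we obtain
\[
\frac\Phi2\le2\Lambda\Big(\frac L\lambda+\lambda\tau\Gamma(W)\Big)+\tau\zeta+\frac{j_0\xi+\zeta}{\lambda}\,U .
\]
We have $\zeta\le\xi/4$ and $j_0\xi+\zeta\le(\Lambda-1)\xi\le\lambda/4$. By \eqref{eq:U}, the last two terms sum to at most $\Phi/4+\Lambda\tau\xi/4$. Therefore $\Phi\le\Lambda(8L/\lambda+8\lambda\tau\Gamma(W)+\tau\xi)$. Dividing by $\lambda$ proves \eqref{eq:chain}.
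\end{proof}

\subsection{From Histories to the Current Bellman Residual}

\begin{lemma}\textbf{(Residual of the selected function)}\label{lem:select}
Let $n\le m$, $\lambda_0\in(0,1]$, and $\xi\in\mc E$ with $\xi\ge4\zeta$. Put
\[
\delta:=\max\Big\{\lambda_0,\ \sqrt{L\bar\epsilon_n(\lambda_0)},\ 4\Lambda\xi\Big\}.
\]
On $\Omega$, every stationary $\pi$ satisfies $d_n^\pi[|f_n-\mc T_nf_n|]\le1010\,C\Lambda^2\delta$.
\end{lemma}
\begin{proof}
We may assume $\delta<1$. Call a test $(\lambda,\tau)$ \emph{short} if $\lambda\tau\le L/\delta$, and write $W:=\{n-\tau,\ldots,n-1\}$ for its history.

\emph{Step 1: the forecasts are close to the current Bellman image.} Consider a short test with $\lambda\ge\delta$. Since $\lambda\ge\lambda_0$,
\[
\tau\,\Gamma(W\cup\{n\})\le\tau^2\bar\epsilon_n(\lambda_0)\le\frac{\tau^2\delta^2}L\le\frac L{\lambda^2},
\qquad \frac{\tau\xi}\lambda\le\frac{\tau\delta}{\lambda}\le\frac L{\lambda^2}.
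\]
Lemma~\ref{lem:chain} applies because $\lambda\ge4\Lambda\xi$, and gives $\sum_{t\in W}\nu_t(|e_t|\ge\lambda)\le17\Lambda L/\lambda^2$. By \eqref{eq:drift}, we also have $\sum_{t\in W}\nu_t(|u_n-u_t|\ge\lambda)\le L/\lambda^2$. Hence, for every $f\in\mc F$,
\begin{equation}\label{eq:current}
\sum_{t\in W}\nu_t\big(|\mc T_nf-\widehat y_t^f|\ge2\lambda\big)\le\frac{18\Lambda L}{\lambda^2}.
\end{equation}

\emph{Step 2: the selected function passes every short test.} Choose $f^*\in\mc F$ within $\zeta$ of $q_n^*$. By contraction, $\|f^*-\mc T_nf^*\|_\infty\le2\zeta\le\delta$. For a short test with $\lambda\ge\delta$, inequality \eqref{eq:current} thus gives $\bar A_n(f^*,\lambda,\tau)\le18\Lambda L/\lambda^2$. By \eqref{eq:chernoff}, $A_n(f^*,\lambda,\tau)\le37\Lambda L/\lambda^2$. For a short test with $\lambda<\delta$, we have $A_n(f^*,\lambda,\tau)\le\tau\le L/\lambda^2$. So $f^*$ passes every short test, and
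\[
\mathrm{mem}_n(f_n)\ge\mathrm{mem}_n(f^*)>L/\delta .
\]
Hence $f_n$ also passes every short test.

\emph{Step 3: a tail bound for the residual.} Let $\omega:=|f_n-\mc T_nf_n|$, and fix $\lambda\in\mc E$ with $\lambda\ge\delta$. We have
\[
1<\frac L{\lambda\delta}\le\frac L{\delta^2}\le\frac1{\bar\epsilon_n(\lambda_0)}\le n .
\]
Let $\tau$ be the largest power of two strictly below $L/(\lambda\delta)$. Then $(\lambda,\tau)$ is a short test and $\tau\ge L/(2\lambda\delta)$. Wherever $\omega\ge5\lambda$, either $|f_n-\widehat y_t^{f_n}|\ge3\lambda$ or $|\mc T_nf_n-\widehat y_t^{f_n}|\ge2\lambda$. The bounds \eqref{eq:chernoff} and \eqref{eq:current} hold for all $f$ simultaneously, so Step 2 gives
\[
\sum_{t\in W}\nu_t(\omega\ge5\lambda)\le\frac{80\Lambda L}{\lambda^2}+2L+\frac{18\Lambda L}{\lambda^2}\le\frac{100\Lambda L}{\lambda^2}.
\]
By Assumption~\ref{as:cover},
\begin{equation}\label{eq:tail}
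d_n^\pi(\omega\ge5\lambda)\le\frac{100\,C\Lambda L}{\lambda^2\tau}\le\frac{200\,C\Lambda\delta}{\lambda}.
\end{equation}
Let $\lambda_1$ be the smallest element of $\mc E$ that is at least $\delta$. Since $\delta>1/m$, we have $\lambda_1\le2\delta$. As $\omega\le1$, summing a geometric series shows that
\[
\omega\le5\lambda_1+\sum_{\lambda\in\mc E,\ \lambda\ge\lambda_1}5\lambda\,\mathbf 1\{\omega\ge5\lambda\}.
\]
The sum has fewer than $\Lambda$ terms. By \eqref{eq:tail}, $d_n^\pi[\omega]\le10\delta+1000\,C\Lambda^2\delta$.
\end{proof}

\subsection{From the Bellman Residual to Policy Loss}
The next lemma is due to Xie and Jiang~\cite{xiejiang}. We include its proof in our normalization.

\begin{lemma}\textbf{(Policy comparison)}\label{lem:policy}
If $\widehat\pi$ is greedy for $f:\mc X\to[0,1]$, then $\ell_n(\widehat\pi)\le2(1-\gamma)^{-2}\sup_\pi d_n^\pi[|f-\mc T_nf|]$.
\end{lemma}
\begin{proof}
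Occupancies satisfy the flow identity $d_n^\pi[V_f]=(1-\gamma)\rho[V_f]+\gamma d_n^\pi[\mc P_nV_f]$. Consequently,
\[
(1-\gamma)^2J_n(\pi)=(1-\gamma)\rho[V_f]+d_n^\pi[\mc T_nf-V_f].
\]
We have $V_f(s)\ge f(s,a)$, with equality at the action of $\widehat\pi$. Subtracting the identities for $\pi$ and $\widehat\pi$ gives $(1-\gamma)^2(J_n(\pi)-J_n(\widehat\pi))\le d_n^\pi[\mc T_nf-f]+d_n^{\widehat\pi}[f-\mc T_nf]$.
\end{proof}

\begin{proof}[$\bullet$ \textbf{Proof of Theorem~\ref{thm:main}}]
The claim is trivial if $\zeta>1/4$. Otherwise, let $\xi$ be the smallest element of $\mc E$ with $\xi\ge4\zeta$, so that $\xi\le8\zeta+1/m$. Since $\Lambda/m\lesssim m^{-1/2}\le\sqrt{L\bar\epsilon_n(\lambda_0)}$, the quantity in Lemma~\ref{lem:select} satisfies $\delta\lesssim\Lambda\zeta+\lambda_0+\sqrt{L\bar\epsilon_n(\lambda_0)}$. The event $\Omega$ does not depend on $n$ or $\lambda_0$, so we may take the infimum over $\lambda_0$. This gives the first bound in \eqref{eq:main}, and Lemma~\ref{lem:policy} gives the second.
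\end{proof}

\begin{proof}[$\bullet$ \textbf{Proof of Corollary~\ref{cor:avg}}]
Fix $\lambda$ and $u>0$. We use the covering argument for the Hardy--Littlewood maximal inequality. Take the largest $n\le T$ with $\bar\epsilon_n(\lambda)>u$, and an interval ending at $n$ on which $\epsilon_t(\lambda)$ has average above $u$. Repeat to the left of this interval. The resulting intervals are disjoint, cover every $n\le T$ with $\bar\epsilon_n(\lambda)>u$, and have total length at most $\Gamma_T(\lambda)/u$. Therefore
\[
\sum_{n=1}^T\sqrt{\bar\epsilon_n(\lambda)}\le\int_0^\infty\min\{T,\Gamma_T(\lambda)/z^2\}\,dz=2\sqrt{T\,\Gamma_T(\lambda)} .
\]
Averaging \eqref{eq:main} proves the claim.
\end{proof}

\begin{proof}[$\bullet$ \textbf{Proof of Theorem~\ref{thm:persist}}]
The memory bound follows from $m\le4H/\epsilon$. Let $n=kH+h+1$. Conditionally on the discarded tuples, the retained stream satisfies Assumptions~\ref{as:data}--\ref{as:class}. An interval that ends at $n$ and contains $j\ge1$ deployment starts has length at least $(j-1)H+h+1\ge j(h+1)$. So, for every $\lambda$, the rate $\bar\epsilon$ of the retained stream at its last time is at most
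\[
\frac\epsilon{h+1}+\frac1{\min\{n,m\}}\le\frac{2\epsilon}{h+1}+\frac1n .
\]
Apply Theorem~\ref{thm:main} and let $\lambda\to0$. Its failure event adds at most $\alpha/(1-\gamma)\le\epsilon/(H(1-\gamma))$ to the expected loss. Hence
\[
\mathbb E[\ell_n(\pi_n)]\lesssim\frac{C\Lambda^2}{(1-\gamma)^2}\Big[\Lambda\zeta+\sqrt{L\epsilon/(h+1)}+\sqrt{L/n}\Big].
\]
Averaging over $n\le KH$ and using $\sum_{i\le N}i^{-1/2}\le2\sqrt N$ proves \eqref{eq:persist}.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[$\bullet$ \textbf{Proof of Theorem~\ref{thm:lower}}]
Let $\mc S=[0,1)\cup\{\dagger\}$ and $\mc A=\{0,1\}$. Every state is absorbing, and $\rho$ is uniform on $[0,1)$. The sampling distribution has density $1/C$ on $[0,1)$ for each action, and its remaining mass is at $(\dagger,0)$. Assumption~\ref{as:cover} then holds. Set
\[
B:=\Big\lceil\frac1{C\epsilon}\Big\rceil\le\frac2{C\epsilon},\qquad \Delta:=\frac18\min\Big\{1,\sqrt{\frac{CN}{BH}}\Big\}.
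\]
Divide $[0,1)$ into $N$ equal cells, and draw independent uniform signs $\sigma_{i,j}$ for each cell $i$ and each $j\ge0$. Rewards are Bernoulli, with mean $1/2$ at $\dagger$ and under action $0$. In deployment $k=jB+l$, where $0\le l<B$, action $1$ at a state $s$ in cell $i$ has mean
\[
\tfrac12+\Delta\sigma_{i,j+1}\quad\text{if }s<l/B,\qquad \tfrac12+\Delta\sigma_{i,j}\quad\text{otherwise}.
\]
Each boundary affects only action $1$ on an interval of length $1/B$. This set has sampling mass $1/(CB)\le\epsilon$. At most $4^NB$ different MDPs can occur, so Assumption~\ref{as:class} holds with $\zeta=0$ and $D\le3\log(4^NB)$.

Fix a time and a state $s\in[0,1)$. Condition on all signs except the one in force at $s$. That sign is used in at most $2B$ deployments, and it affects a tuple with probability at most $1/(CN)$. The Kullback--Leibler divergence between Bernoulli laws with means $\frac12\pm\Delta$ is at most $16\Delta^2$. So the two laws of the data have divergence at most $32BH\Delta^2/(CN)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The learner therefore takes the wrong action at $s$ with probability at least $1/4$.

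Integrating over $s$, the expected loss at every time is at least $\Delta/(4(1-\gamma))$. Some fixed choice of signs attains this bound on average over time. Finally, $CN/(BH)\ge C^2N\epsilon/(2H)$ and $32\sqrt2<46$.
\end{proof}

\begin{proof}[$\bullet$ \textbf{Proof of Theorem~\ref{thm:explore}}]
Let $B:=2^p$. The states are a sink and the nodes of a complete binary tree of depth $p$, and $\rho$ is concentrated at the root. At an internal node, action $a\in\{0,1\}$ leads to child $a$ with probability $1/2$ and to the sink otherwise. The sink and the $B$ leaves are absorbing. The reward is one at a marked leaf and zero elsewhere. The set $\mathfrak M$ has one MDP for each position of the mark.

Under any policy, the occupancy of a pair is at most $(1-\gamma)2^{-j}$ at depth $j<p$, at most $1/B$ at a leaf, and at most one at the sink. These bounds sum to $2p(1-\gamma)+2+2=5$. Dividing them by five defines $\nu^*$ and gives $C=5$. Moving the mark changes four pairs, of total $\nu^*$-mass $4/(5B)\le\epsilon$. All leaves together have occupancy at most $1/B=\epsilon$. This proves the first claim. The second follows from \eqref{eq:persist}, since $\zeta=0$ and each of $\Lambda$, $L$, and $1/(1-\gamma)$ is $\mc O(p)$.

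For the third claim, draw the mark uniformly and independently in each deployment. Generate each trajectory with $p$ independent fair coins that decide whether it falls into the sink. Fix a deployment, and let $Z$ be the number of its trajectories that reach a leaf. Then $Z$ depends only on the coins, and $\mathbb EZ=H/B=B/4$.

Let $w_\pi$ be the distribution of the leaf reached by $\pi$, given that it reaches one. Fix a time $n$ in the deployment. Condition on the coins, the earlier deployments, and the learner's randomness. If no leaf were marked, the learner would visit a fixed set of at most $Z$ leaves before time $n$ and output a fixed policy. It behaves in the same way whenever the mark is outside that set. Hence
\[
\mathbb E[w_{\pi_n}(\text{mark})]\le\frac{\mathbb EZ+1}B\le\frac12 .
\]
The return of $\pi$ is $w_\pi(\text{mark})\,\gamma^p/((1-\gamma)B)$. Since $\gamma^p\ge1/2$, the optimal return is at least $p/B\ge2/B$. The expected loss at every time is thus at least $1/B$, and some fixed sequence of marks has $\mc R_{K,H}\ge1/B$. As $\epsilon/H=4/B^3$, this is at least $\frac12(\epsilon/H)^{1/3}$.
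\end{proof}

\section{Conclusion}
We showed that the benefit of selective reuse under sparse changes extends from tables to every Bellman-complete function class. Selecting histories by error magnitude gives a long-run policy loss of $\widetilde{\mc O}(C\sqrt{D\epsilon/H})$ for a fixed discount factor. This rate is optimal up to logarithms, and exploration under bounded coverability cannot attain it in general. The sharp dependence on the discount factor and an oracle-efficient implementation remain open.

\begin{thebibliography}{99}\small
\bibitem{maity} S. Maity, S. Modak, and L. F. Toso. Adaptive memory for online reinforcement learning under sparse model changes. arXiv:2611.21879, 2026.
\bibitem{wei} C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In \emph{COLT}, 2021.
\bibitem{feng} S. Feng, M. Yin, R. Huang, Y.-X. Wang, J. Yang, and Y. Liang. Non-stationary reinforcement learning under general function approximation. In \emph{ICML}, 2023.
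\bibitem{rahimi} A. Rahimi-Kalahroudi, J. Rajendran, I. Momennejad, H. van Seijen, and S. Chandar. Replay buffer with local forgetting for adapting to local environment changes in deep model-based reinforcement learning. In \emph{CoLLAs}, 2023.
\bibitem{helmbold} D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. \emph{Machine Learning}, 14, 1994.
\bibitem{long} P. M. Long. The complexity of learning according to two models of a drifting environment. \emph{Machine Learning}, 37, 1999.
\bibitem{hanneke} S. Hanneke, V. Kanade, and L. Yang. Learning with a drifting target concept. In \emph{ALT}, 2015.
\bibitem{ma} M. Ma, G. Cao, J. Diakonikolas, and I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.
\bibitem{barve} R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. \emph{Information and Computation}, 138, 1997.
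\bibitem{mohri} M. Mohri and A. Mu\~noz Medina. New analysis and algorithm for learning with drifting distributions. In \emph{ALT}, 2012.
\bibitem{mazzetto} A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. In \emph{NeurIPS}, 2023.
\bibitem{zhang} L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In \emph{NeurIPS}, 2018.
\bibitem{vovk} V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
\bibitem{devroye} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{gaillard} P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{COLT}, 2015.
\bibitem{bartlett} P. L. Bartlett, S. Ben-David, and S. R. Kulkarni. Learning changing concepts by exploiting the structure of change. \emph{Machine Learning}, 41, 2000.
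\bibitem{lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35, 1991.
\bibitem{chen} J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. In \emph{ICML}, 2019.
\bibitem{xiejiang} T. Xie and N. Jiang. $Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison. In \emph{UAI}, 2020.
\bibitem{roberts} S. W. Roberts. A comparison of some control chart procedures. \emph{Technometrics}, 8, 1966.
\bibitem{xiecover} T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. In \emph{ICLR}, 2023.
\end{thebibliography}
\end{document}
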